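\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\newtheorem{main}{Theorem}
\renewcommand{\themain}{\Alph{main}}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{corollary}{Corollary}[subsection]
\newtheorem{proposition}{Proposition}[subsection]
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[subsection]

\begin{document}

\title[Recursive Estimation without the Sign Condition]{Recursive Estimation without the Robbins--Monro Sign Condition: an Exact Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when the maximum likelihood estimator can be replaced by a recursive one in regular models with dependent, non-identically distributed observations and no sign condition on the mean score. Let the conditional Fisher information $i_n$ of the $n$th observation grow at a moderate (at most polynomial) rate, and let the recursion carry $O(m_n)$ bits, $m_n\ge\log n$. A recursive estimator equivalent to the maximum likelihood estimator exists for all regular models with this order of information if and only if $\sum m_n/\sqrt{\det i_n}=\infty$. If the series converges, even consistency can be unattainable. For a scalar parameter, total information of order $n^a$ and a fixed number of registers, the criterion reads $a\le3$. The same threshold holds for linear regression modulo one, where the least memory jumps from order $\log n$ to order $\log^2n$.
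\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\setcounter{section}{-1}
\numberwithin{equation}{section}
\section{Introduction}

The method of Robbins and Monro \cite{RM} locates the root of a function observed with error, and keeps nothing from the past except its current approximation. Applied to the likelihood score, it gives estimators which are updated one observation at a time. The classical theory of such estimators is due to Albert and Gardner \cite{AG}, Nevelson and Khasminskii \cite{NK} and Fabian \cite{F}.

Lazrieva, Sharia and Toronjadze \cite{LST} carried this theory over to general models associated with semimartingales (see also \cite{S1}). Their aim was a recursive estimator asymptotically equivalent to the maximum likelihood estimator (MLE), with no assumption of independence or ergodicity. In discrete time their procedure is
$$\theta_n=\theta_{n-1}+I_n^{-1}(\theta_{n-1})\,\ell_n'(\theta_{n-1}),$$
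where $\ell_n$ is the conditional log-likelihood of the $n$th observation and $I_n$ is the accumulated information. Its convergence rests on the sign condition
\begin{equation}\tag{A}
(u-\theta)\,E_\theta\big(\ell_n'(u)\mid\cF_{n-1}\big)<0\quad\text{for all }u\ne\theta .
\end{equation}

The MLE needs no such condition. In the estimation of a delay or a frequency (A) fails, and the number of local maxima of the likelihood grows together with the information. For i.i.d.\ observations there are online methods for multimodal likelihoods (see \cite{GH}). The present paper asks whether, in general models, \emph{some} recursion can always do what the MLE does. We show that it cannot, and find the exact boundary.

Let $X_1,X_2,\dots$ be observations in arbitrary measurable spaces, $\cF_n=\sigma(X_1,\dots,X_n)$ and $\Theta=[0,1]^d$. Under $P_u$, $u\in\Theta$, let the conditional law of $X_n$ given $\cF_{n-1}$ have density $\exp\ell_n(x,u)$ with respect to a kernel which does not depend on $u$. We write $\ell_n(u)=\ell_n(X_n,u)$ and assume that this function is of class $C^3$. The observation $X_n$ may include covariates or the previous state of a Markov chain, and it may be the piece of a continuous time trajectory over $[n-1,n]$. The true parameter is $\theta$, and $E_n=E_\theta(\,\cdot\mid\cF_{n-1})$.

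A sequence $x_n\ge1$ is called \emph{moderate} if it is nondecreasing and $x_nn^{-p}$ is nonincreasing for some $p$. Let $N_n$ be diagonal $d\times d$ matrices whose diagonal entries are moderate sequences, and put
$$|u|_n=|N_nu|,\qquad \nu_n=\det N_n .$$
Let $\zeta_n(v)$ be the least number such that
$$|\nabla^j\ell_n(u)[a_1,\dots,a_j]|\le\zeta_n(v)\,|a_1|_n\cdots|a_j|_n$$
for $j=1,2,3$, all vectors $a_1,\dots,a_j$ and all $u\in\Theta$ with $|u-v|_n\le1$. The model is called \emph{regular with resolution} $(N_n)$ if there is $c\in(0,1]$ such that for all $n$ and all $u,v,\theta\in\Theta$
\begin{align}
&E_n\exp\big\{\tfrac12(\ell_n(u)-\ell_n(\theta))\big\}\le\exp\big\{-c\min(1,|u-\theta|_n^2)\big\},\tag{I}\\
&E_n\exp\{c\,\zeta_n(v)\}\le2.\tag{II}
\end{align}
These are separation and smoothness conditions of the kind used in \cite{IK}. For interior $\theta$ put
$$L_n=\sum_{k\le n}\nabla\ell_k(\theta),\qquad i_n=E_n\nabla\ell_n(\theta)\nabla\ell_n(\theta)^\top,\qquad I_n=\sum_{k\le n}i_k .$$
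We shall see that $i_n\asymp N_n^2$, so that $\nu_n\asymp\sqrt{\det i_n}$. We shall also see that in every regular model the MLE $\wh\theta_n$ is strongly consistent and asymptotically linear.

A \emph{recursive procedure with memory} $(m_n)$ is a scheme
\begin{equation}\label{rec}
S_n=\Phi_n(S_{n-1},X_n),\qquad\theta_n=\Psi_n(S_n),
\end{equation}
where $S_0$ is constant, $\Phi_n$ and $\Psi_n$ are arbitrary measurable maps, and $S_n$ takes at most $2^{m_n}$ values. A recursion of fixed dimension, with each coordinate kept to $O(\log n)$ digits, has memory $O(\log n)$. Some limit on precision is needed, because one exact real number can encode the whole sample. A procedure is \emph{consistent at} $\theta$ if $\theta_n\to\theta$ in $P_\theta$-probability. It is \emph{equivalent to the MLE} if for every interior $\theta$, $P_\theta$-a.s.,
\begin{equation}\label{equiv}
I_n^{1/2}(\theta_n-\wh\theta_n)\to0,\qquad I_n^{1/2}(\theta_n-\theta)-I_n^{-1/2}L_n\to0 .
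\end{equation}

\begin{main}\label{A}
Let $(m_n)$ be moderate and $m_n\ge\log n$.

{\rm(a)} If
\begin{equation}\label{crit}
\sum_n\frac{m_n}{\nu_n}=\infty,
\end{equation}
then every regular model with resolution $(N_n)$ has a recursive procedure with memory $O(m_n)$ which is equivalent to the MLE.

{\rm(b)} If the series converges, there is a regular model with this resolution and independent observations in which every recursive procedure with memory $O(m_n)$ is inconsistent at almost every $\theta$.
\end{main}

Take $d=1$ and recursions of fixed dimension. If $I_n\asymp n^a$, condition (A) can be dispensed with exactly when $a\le3$. If $I_n\asymp n^3\log^bn$, it can be dispensed with exactly when $b\le4$. For $d$ parameters with equal rates the critical power is $1+2/d$.

In the model used for part (b), one observation is a long binary vector. The obstruction remains when an observation consists of $d+1$ real numbers and can itself be stored.

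\begin{main}\label{B}
Consider linear regression modulo one \textup{(Example \ref{ex2} below)}.

{\rm(a)} For every resolution there is a recursive procedure with memory $O(\log^2n)$ which is equivalent to the MLE.

{\rm(b)} If $\nu_n\ge n^\sigma$ for some $\sigma>1$ and all large $n$, there is $\gamma>0$ such that every procedure with memory at most $\gamma\log^2n$ for large $n$ is inconsistent at almost every $\theta$.
\end{main}

The paper has three further sections.

In Section 1 we construct, under \eqref{crit}, a procedure which finds the main peak of the likelihood and eventually never leaves it. The division into search and tracking is familiar from synchronization receivers. The closest mathematical work concerns i.i.d.\ data (see the survey \cite{BOS}). In a more general, agnostic setting, Aliakbarpour, Bun and Smith \cite{ABS} select among $\nu$ hypotheses with $m$ bits and $O(\nu\log\nu/m)$ observations. A logarithmic loss would change the series \eqref{crit}. We avoid it with a knock-out tournament whose matches lengthen from round to round, as in \cite{FRPU}, scheduled so that an entrant costs on average a bounded number of bits for a bounded time.

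In Section 2 we run a Robbins--Monro procedure on the main peak, using truncations with moving bounds as in \cite{S2}. Its rate is obtained by the method of \cite[Section 2]{LST}. A weighted averaging step, in the spirit of \cite{PJ} and \cite[Section 3]{LST}, then gives \eqref{equiv}. This proves part (a) of both theorems.

In Section 3 we prove the two parts (b). For Theorem \ref{A} we adapt the information inequality behind Shamir's ``hide-and-seek'' bound \cite{Sh}. That inequality is of no use when an observation fits in memory. For Theorem \ref{B} we use high moments and truncation, devices introduced for learning problems by Raz \cite{R} and by Garg, Raz and Tal \cite{GRT}. Reaching every $\sigma>1$ requires the sharp exponent of the sample size. For learning parities from i.i.d.\ data this exponent was recently obtained by Farhat and Didehvar \cite{FD}. We prove directly the version needed here, in which the parameter is continuous, the laws change with time and the horizon is infinite. We end with a model in which the MLE is strongly consistent while every recursion of fixed dimension converges to $\theta$ with probability zero, for almost every $\theta$.

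\numberwithin{equation}{subsection}
\section{Convergence}

\subsection{The likelihood ratio on a time window}\label{s11}

Fix a regular model, let $p$ be a common exponent for the entries of $N_n$, and put $K=2^p$. Then
$$|u|\le|u|_k\le|u|_n\le(n/k)^p|u|_k\qquad(k\le n).$$
``Eventually'' means for all large $n$, $P_\theta$-a.s. The letter $C$ denotes nonrandom constants. Put
$$\Lambda_{s,n}(u)=\sum_{k=s+1}^n\big(\ell_k(u)-\ell_k(\theta)\big).$$

Let $G_k$ be the supremum over $\Theta$ of the Euclidean norms of the first three derivatives of $\ell_k$. The cube $\Theta$ is covered by $C\nu_k$ unit balls of the norm $|\cdot|_k$, so by (II) $E_\theta G_k$ grows at most polynomially. By the Markov inequality and the Borel--Cantelli lemma there is a constant $D_0$, the same for all $\theta$, such that
\begin{equation}\label{G}
G_n\le n^{D_0}\quad\text{eventually.}
\end{equation}

\begin{lemma}\label{window}
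There is a constant $b$, the same for all $\theta$, such that eventually, for all $0\le s<n$ and $u\in\Theta$,
\begin{gather}
\Lambda_{s,n}(u)\le b\log n-2c\sum_{k=s+1}^n\min(1,|u-\theta|_k^2),\label{w1}\\
\sum_{k=s+1}^n\zeta_k(\theta)\le b\,(n-s+\log n).\label{w2}
\end{gather}
\end{lemma}

\begin{proof}
Put $F_{s,n}(u)=\Lambda_{s,n}(u)+2c\sum_{k=s+1}^n\min(1,|u-\theta|_k^2)$. By (I), $E_\theta\exp\{F_{s,n}(u)/2\}\le1$, and hence
$$P_\theta\{F_{s,n}(u)>(b-1)\log n\}\le n^{-(b-1)/2}.$$
By \eqref{G}, all the $F_{s,n}$ are eventually Lipschitz with constant $n^{D_1}$, for a fixed $D_1$. Sum the last bound over $s$ and over an $n^{-D_1}$-net of $\Theta$ with at most $Cn^{dD_1}$ points. For large $b$ the result is summable in $n$, which gives \eqref{w1}.

By (II), the probability that $c\sum_{k=s+1}^n\zeta_k(\theta)$ exceeds $(n-s)\log2+3\log n$ is at most $n^{-3}$. Summing over $s$ and $n$ gives \eqref{w2}.
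\end{proof}

\begin{corollary}\label{mle}
Any maximizer $\wh\theta_n$ of the likelihood over $\Theta$ satisfies $|\wh\theta_n-\theta|_n=O(\sqrt{\log n/n})$ a.s.
\end{corollary}

\begin{proof}
We have $\Lambda_{0,n}(\wh\theta_n)\ge0$. Apply \eqref{w1} and keep the terms with $k\ge n/2$.
\end{proof}

\begin{remark}\label{reg}
Unless stated otherwise, a real number carried from step to step is kept in a \emph{register}: at time $n$ it is replaced by the nearest multiple of $n^{-D}$ in $[-n^D,n^D]$. Here $D$ is a fixed integer, $D\ge D_0+2p+3$. A register occupies $O(\log n)$ bits. If it accumulates terms bounded by $CG_n$, then by \eqref{G} it overflows only finitely often, since $n^D-(n-1)^D\ge n^{D-1}$. Its rounding errors are summable.
\end{remark}

\subsection{Main theorem}

We say that a recursive procedure with output $a_n\in\Theta$ \emph{localizes with accuracy} $r$ if, for every $\theta\in\Theta$,
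$$|a_n-\theta|_n\le r\quad\text{eventually.}$$

\begin{theorem}\label{loc}
Let $(m_n)$ be moderate, $m_n\ge\log n$, and let \eqref{crit} hold. Then for every $r>0$ there is a procedure with memory $O(m_n)$ which localizes with accuracy $r$.
\end{theorem}

It suffices to take $r\le1$ and obtain accuracy $Kr$. Put $\kappa=c/(64K^2)$ and $H=\lceil2/\kappa\rceil$. Choose $\ve>0$ so small that
\begin{equation}\label{eps}
\ve\le\min(r,c,\tfrac14),\qquad 2^{\ve/(4c)}e^{\ve/4}\le e^\kappa,\qquad 4b\ve\le cr^2/K^2 .
\end{equation}
Divide time into \emph{epochs} $(T,2T]$, where $T$ runs over the large powers of two. Nothing is done before the first epoch. Within an epoch write $\|u\|=|u|_{2T}$ and $m=m_T$. Thus $\|u\|/K\le|u|_k\le\|u\|$ for $T\le k\le2T$.

Let $J$ be the least integer with $2^J\ge m\log^2T$. A \emph{tournament} has $2^J$ seats, each of which is empty or holds a prescribed point of $\Theta$. The seats are the winners of round $0$. For $1\le j\le J$ and $1\le i\le2^{J-j}$, the match $(i,j)$ is played between the winners of $(2i-1,j-1)$ and $(2i,j-1)$. With time counted from the start of the tournament, it uses the $Hj$ observations which follow the moment
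$$\tau(i,j)=\lceil i2^j/m\rceil+Hj(j-1)/2 .$$
Both preceding matches have ended by that moment. Matches which overlap in time use the same observations.

An empty seat loses to any point. In a match between points $u$ and $v$ one adds up the differences $\ell_k(v)-\ell_k(u)$, each rounded toward zero to a multiple of $\ve$. The match is decided when the sum first leaves $(-Hj,Hj)$, or else after the last observation. The point $v$ wins if the sum is then positive, $u$ wins if it is negative, and ties are broken by a fixed rule.

\begin{lemma}\label{cost}
A tournament lasts between $\log^2T$ and $C\log^2T$ steps and requires $O(m)$ bits.
\end{lemma}

\begin{proof}
Since $\log T\le m\le T^C$, we have $J=O(\log T)$ and $J^2=O(m)$. The duration is $\lceil2^J/m\rceil+HJ(J+1)/2$, which gives the first assertion.

The match $(i,j)$ needs storage only from its start until the start of the next match of its winner. This period has length at most $Hj+2^j/m+1$. Hence, at any moment, at most $(Hj+2)m2^{-j}+2$ matches of round $j$ need storage, and which ones they are is determined by the time alone.

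For each of them we store the running sum or the decision, which takes $O(j)$ values. We also store the positions of the two contestants among the $2^j$ seats below the match, which takes at most $2j$ bits. The total is at most
\[
C\sum_{j=1}^Jj\big((Hj+2)m2^{-j}+2\big)=O(m+J^2)=O(m).\qedhere
\]
\end{proof}

\begin{lemma}\label{win}
Let a tournament take place within the epoch $(T,2T]$. Suppose that its entrants are at mutual $\|\cdot\|$-distances at least $1/2$, and that one of them, $u$, satisfies $\|u-\theta\|\le\ve$. Then, conditionally on the past, $u$ wins with probability at least $1/2$.
\end{lemma}

\begin{proof}
Every other entrant $v$ satisfies $|v-\theta|_k\ge1/(4K)$. Also $|\ell_k(u)-\ell_k(\theta)|\le\ve\zeta_k(\theta)$. By the Cauchy--Schwarz inequality, (I), (II) and the Jensen inequality,
$$E_ke^{(\ell_k(v)-\ell_k(u))/4}\le\big(E_ke^{(\ell_k(v)-\ell_k(\theta))/2}\big)^{1/2}\big(E_ke^{\ve\zeta_k(\theta)/2}\big)^{1/2}\le e^{-2\kappa}2^{\ve/(4c)} .$$
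So by \eqref{eps} the rounded difference $\xi_k$ satisfies $E_ke^{\xi_k/4}\le e^{-\kappa}$.

Suppose that $u$ reaches round $j$. Its opponent is known when the match starts. If $\Sigma_t$ is the sum of the first $t$ rounded differences, then $\exp(\Sigma_t/4+\kappa t)$ is a supermartingale starting from $1$. The point $u$ can lose only if $\Sigma_t\ge Hj$ for some $t$ or $\Sigma_{Hj}\ge0$. In both cases the supermartingale reaches $e^{\kappa Hj}\ge3^j$. By the maximal inequality this has conditional probability at most $3^{-j}$, and $\sum_{j\ge1}3^{-j}=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{loc}]
\emph{Grids and blocks.} In the epoch $(T,2T]$ cut $\Theta$ into congruent boxes. The $i$th side of a box is the largest power of $1/2$ not exceeding the $i$th diagonal entry of $N_{2T}^{-1}$. A box has volume at least $2^{-d}/\nu_{2T}$, and later partitions refine earlier ones. Cut each box into $\lambda^d$ congruent smaller boxes, $\lambda=\lceil\sqrt d/\ve\rceil$, and call their centres \emph{grid points}. Each point of a box is within $\|\cdot\|$-distance $\ve$ of one of its grid points. Grid points with the same relative position in different boxes are at distance at least $1/2$.

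Cut the epoch into \emph{blocks} of length $h$, the least power of two which is not less than the duration of a tournament. Then $\log^2T\le h\le C\log^2T$. One tournament is played in each block.

\emph{Search.} To \emph{inspect} a group of at most $2^J$ boxes means to play $\lambda^d$ tournaments, one for each relative position, among the grid points which have that position in these boxes. In one epoch we can inspect
$$M_T=2^J\lfloor T/(h\lambda^d)\rfloor\ge Tm_T/C$$
boxes. We proceed in sweeps. In each epoch we inspect $M_T$ boxes not yet covered in the current sweep, chosen by a fixed rule. If no more than $M_T$ remain, we inspect them all and begin a new sweep in the next epoch. In a block not needed for inspection, the point $0$ is declared the winner. This schedule is nonrandom and needs no storage.

Since the sequences are moderate, \eqref{crit} gives $\sum_TTm_T/\nu_{2T}=\infty$. Thus the total volume that can be inspected is infinite, and every sweep ends. In each sweep a box containing $\theta$ is inspected, so one of the tournaments satisfies the hypotheses of Lemma \ref{win}. By the conditional Borel--Cantelli lemma, a.s.\ infinitely many tournaments have a winner within $\|\cdot\|$-distance $\ve$ of $\theta$.

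\emph{Tracking.} We also keep a point called the \emph{incumbent}, initially $0$. The \emph{candidates} of a block are the current grid points within $\|\cdot\|$-distance $2Kr$ of the incumbent or of the winner of the preceding tournament. Their number is positive and bounded by a constant. During the block we accumulate in registers their log-likelihood differences with respect to one of them. At the end of the block the best candidate becomes the incumbent. This needs $O(\log n)$ bits. Let $a_n$ be the incumbent at time $n$.

Call a point \emph{close} at the end of a block if it is within distance $r$ of $\theta$ in the norm of that block. Suppose that at the end of a late block the incumbent or the tournament winner is close. In the norm of the next block $(s,n]$ this point is within $Kr$ of $\theta$. So some candidate $u$ has $\|u-\theta\|\le\ve$, and by \eqref{w2} and \eqref{eps}
$$\Lambda_{s,n}(u)\ge-2b\ve h\ge-\tfrac12chr^2/K^2 .$$
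On the other hand, by \eqref{w1} every $v$ with $\|v-\theta\|>r$ has
$$\Lambda_{s,n}(v)\le b\log n-2chr^2/K^2\le-chr^2/K^2 .$$
The gap tends to infinity and the rounding errors tend to zero. Hence the new incumbent is close.

Close winners occur infinitely often, so from some block on all incumbents are close. Therefore $|a_n-\theta|_n\le Kr$ eventually.
\end{proof}

\subsection{A simple sufficient condition}

The search is easier if observations can be stored. Consider the following condition.

\smallskip
(III) There are measurable maps $x\mapsto[x]_n$, taking at most $(n+1)^C$ values, such that $\sup_u|\ell_n(X_n,u)-\ell_n([X_n]_n,u)|\le1/n$ eventually, for every $\theta$.

\begin{proposition}\label{store}
Under {\rm(III)}, for every $r>0$ there is a procedure with memory $O(\log^2n)$ which localizes with accuracy $r$.
\end{proposition}

\begin{proof}
For large $n$ keep the last $h_n=\lceil H_1\log n\rceil$ rounded observations, and let $a_n$ maximize their log-likelihood. Eventually $\Lambda_{n-h_n,n}(a_n)\ge-1$. Then \eqref{w1} gives
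$$2ch_n\min(1,|a_n-\theta|_n^2/K^2)\le b\log n+1 .$$
It remains to take the constant $H_1$ large.
\end{proof}

\subsection{Examples}

We use Le Cam's inequality: two laws at total variation distance $\delta$ have Hellinger affinity at most $1-\delta^2/2$.

\begin{example}[Position of a pulse observed through a hard limiter]\label{ex1}
Let $2\psi$ be the tensor product of $d$ centred cardinal $B$-splines of degree four. Then $\psi\in C^3$, $0\le\psi\le1/2$, $\psi$ vanishes outside $(-5/2,5/2)^d$, and
$$\sum_{g\in\mathbb Z^d}\psi(x-g)=\frac12,\qquad\sum_{g\in\mathbb Z^d}g\,\psi(x-g)=\frac x2 .$$
Let $X_n=(X_{n,g})$, where $g$ runs over the integer points within sup-distance $3$ of $N_n\Theta$. All the $X_{n,g}$ are independent, take the values $\pm1$, and have means $\psi(N_n\theta-g)$. For $d=1$ this is the estimation of a delay from ever narrower pulses.

We have $\ell_n(u)=\sum_g\log(1+X_{n,g}\psi(N_nu-g))$, with at most $5^d$ nonzero terms. So $\zeta_n$ is bounded and (II) holds for small $c$. For (I) it is enough to check that
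$$\sum_g\big(\psi(x-g)-\psi(y-g)\big)^2\ge\min(1,|x-y|^2)/C .$$
If $|x-y|_\infty\ge5$, the two sequences have disjoint supports and the sum is at least $5^{-d}/4$. Otherwise apply the Cauchy--Schwarz inequality to the identity $(x-y)/2=\sum_g(g-x)(\psi(x-g)-\psi(y-g))$.
\end{example}

\begin{example}[Linear regression modulo one]\label{ex2}
Let $X_n=(\omega_n,Y_n)$,
$$Y_n=\omega_n\cdot\theta+e_n\pmod1,$$
where all $\omega_n,e_n$ are independent and $\omega_n$ is uniform on $N_n[0,1]^d$. The errors $e_n$ have a positive $C^3$ density $\varphi$ on $\mathbb R/\mathbb Z$ whose first Fourier coefficient $\wh\varphi(1)$ is nonzero. The von Mises density is an instance. For $d=1$ this is the estimation of a frequency from noisy phases measured at random times.

Here $\ell_n(u)=\log\varphi(Y_n-\omega_n\cdot u)$. So $\zeta_n$ is bounded, and (II) and (III) hold. Given $\omega_n$, the laws of $Y_n$ under $u$ and $\theta$ are at total variation distance at least $\frac12|\wh\varphi(1)|\,|1-e^{2\pi i\omega_n\cdot(u-\theta)}|$. With $x=N_n(u-\theta)$,
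$$E|1-e^{2\pi i\omega_n\cdot(u-\theta)}|^2\ge2\Big(1-\prod_{j=1}^d\Big|\frac{\sin\pi x_j}{\pi x_j}\Big|\Big)\ge\min(1,|x|^2)/C .$$
This gives (I).
\end{example}

\section{Rate of Convergence and Asymptotic Expansion}

\subsection{Notation and preliminaries}

In this section $\theta$ is interior. Expand the identity $E_ne^{\ell_n(u)-\ell_n(\theta)}=1$ to second order at $u=\theta$. Condition (II) dominates the remainder, and we get
\begin{equation}\label{bart}
E_n\nabla\ell_n(\theta)=0,\qquad E_n\nabla^2\ell_n(\theta)=-i_n .
\end{equation}
In the same way the left side of (I) equals $1-\frac18z^\top i_nz+O(|z|_n^3)$, where $z=u-\theta$. Hence (I) and (II) give
\begin{equation}\label{info}
8cN_n^2\le i_n\le CN_n^2,\qquad nN_n^2/C\le I_n\le CnN_n^2 .
\end{equation}

Put $r=c^2/3$ and let $(a_n)$ localize with accuracy $r$. Let $\Pi_n$ be the projection, in the norm $|\cdot|_n$, onto the convex set
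$$\Theta_n=\{u\in\Theta:|u-a_{n-1}|_{n-1}\le r\}.$$
Start from $\vartheta_0=\vartheta_1=0$ and, for $n\ge2$, put
\begin{equation}\label{rm}
\vartheta_n=\Pi_n\big(\vartheta_{n-1}+n^{-7/8}N_n^{-2}\nabla\ell_n(\vartheta_{n-1})\big).
\end{equation}
The coordinates of $\vartheta_n$ are kept in registers. Rounding does not take $\vartheta_n$ out of $\Theta$.

\subsection{Rate of convergence}

\begin{proposition}\label{rate}
$|\vartheta_n-\theta|_n=O(n^{-1/3})$ a.s.
\end{proposition}

\begin{proof}
Put $z_n=\vartheta_n-\theta$ and $A_n=\{\theta\in\Theta_n,\ |z_{n-1}|_n\le3r\}\in\cF_{n-1}$. Eventually $\theta$ lies in $\Theta_{n-1}\cap\Theta_n$, and $\vartheta_{n-1}$ lies in $\Theta_{n-1}$ up to rounding. So $A_n$ occurs eventually.

On $A_n$ a sign condition holds. Indeed, $E_n\zeta_n(\theta)\le1/c$, so Taylor's formula, \eqref{bart} and \eqref{info} give
$$z_{n-1}\cdot E_n\nabla\ell_n(\vartheta_{n-1})\le-8c|z_{n-1}|_n^2+\frac1{2c}|z_{n-1}|_n^3\le-4c|z_{n-1}|_n^2 .$$
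Also on $A_n$ we have $E_n|N_n^{-1}\nabla\ell_n(\vartheta_{n-1})|^2\le C$, and $\Pi_n$ does not increase the distance to $\theta$. Rounding changes $|z_n|_n^2$ by at most $Cn^{2p-D}$. Therefore on $A_n$
$$E_n|z_n|_n^2\le(1-8cn^{-7/8})|z_{n-1}|_n^2+Cn^{-7/4}.$$

Put $W_n=n^{2/3}|z_n|_n^2$. We have $n^{2/3}|z_{n-1}|_n^2\le(1+C/n)W_{n-1}$. So for $n$ beyond a nonrandom bound
$$E_nW_n\le W_{n-1}+\xi_n,\qquad\xi_n=Cn^{-13/12}+Cn^{2p+1}\mathbf 1_{A_n^c}.$$
The Robbins--Siegmund theorem (\cite{RS}; see also \cite[Subsection 1.1]{LST}) states that a nonnegative adapted sequence satisfying such an inequality, with predictable $\xi_n\ge0$, has a finite limit a.s.\ on $\{\sum\xi_n<\infty\}$. This event has probability one.
\end{proof}

\subsection{Weighted averaging and asymptotic expansion}

For points $u_1,\dots,u_n\in\Theta$ put
\begin{equation}\label{UV}
V_n=-\sum_{k\le n}\nabla^2\ell_k(u_k),\qquad U_n=\sum_{k\le n}\big(\nabla\ell_k(u_k)-\nabla^2\ell_k(u_k)u_k\big).
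\end{equation}
Thus $V_n^{-1}U_n$ is the average of the $u_k$, weighted by the observed information and corrected by the scores.

\begin{lemma}\label{avg}
Let the random points $u_k=u_{k,n}$ satisfy $\sup_{k\le n<\infty}k^{1/3}|u_{k,n}-\theta|_k<\infty$ a.s. Then a.s.\ $V_n$ is eventually invertible and
$$I_n^{1/2}(V_n^{-1}U_n-\theta)=I_n^{-1/2}L_n+O(n^{-1/6}\log n).$$
The same holds if $U_n$ and $V_n$ are changed by a.s.\ bounded terms.
\end{lemma}

\begin{proof}
By \eqref{bart}, $L_n$ and $M_n=\sum_{k\le n}(\nabla^2\ell_k(\theta)+i_k)$ are martingales. By (II), their normalized increments $N_k^{-1}\Delta L_k$ and $N_k^{-1}\Delta M_kN_k^{-1}$ have bounded second moments. The martingale convergence theorem and the Kronecker lemma, applied to each entry, give a.s.
$$N_n^{-1}L_n=o(n^{3/5}),\qquad N_n^{-1}M_nN_n^{-1}=o(n^{3/5}).$$

By \eqref{w2}, $\zeta_k(\theta)=O(\log k)$. For $k$ beyond a random bound, $|u_{k,n}-\theta|_k\le1$ for all $n\ge k$. The finitely many earlier terms of \eqref{UV} are bounded uniformly in $n$. Apply Taylor's formula to the others, and use that $N_n^{-1}N_k$ has norm at most $1$. We get
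\begin{align*}
N_n^{-1}(U_n-V_n\theta-L_n)&=O\Big(\sum_{k\le n}k^{-2/3}\log k\Big)=O(n^{1/3}\log n),\\
N_n^{-1}(V_n-I_n)N_n^{-1}&=O\Big(\sum_{k\le n}k^{-1/3}\log k\Big)+o(n^{3/5})=O(n^{2/3}\log n).
\end{align*}
Bounded changes of $U_n$ and $V_n$ do not affect these estimates. By \eqref{info}, $V_n$ is eventually invertible and $N_n(V_n^{-1}-I_n^{-1})N_n=O(n^{-4/3}\log n)$. Hence
$$|V_n^{-1}U_n-\theta-I_n^{-1}L_n|_n=O(n^{-2/3}\log n)+O(n^{-4/3+3/5}\log n).$$
Finally, $|I_n^{1/2}x|\le C\sqrt n\,|x|_n$.
\end{proof}

\begin{theorem}\label{eff}
Suppose that a procedure with memory $O(m_n)$, $m_n\ge\log n$, localizes with accuracy $c^2/3$. Then there is a procedure with memory $O(m_n)$ which is equivalent to the MLE. Both expressions in \eqref{equiv} are $O(n^{-1/6}\log n)$ a.s.
\end{theorem}

\begin{proof}
Run \eqref{rm} and accumulate the sums \eqref{UV} with $u_k=\vartheta_{k-1}$ in registers. Put $\theta_n=V_n^{-1}U_n$, or $\theta_n=0$ if $V_n$ is singular. This adds $d^2+2d$ registers. By Proposition \ref{rate} and Remark \ref{reg}, Lemma \ref{avg} applies to $\theta_n$.

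By Corollary \ref{mle} the lemma also applies with $u_{k,n}=\wh\theta_n$. Eventually $\wh\theta_n$ is interior, so the total score vanishes there and $V_n^{-1}U_n=\wh\theta_n$ for this choice. The two estimators therefore have the same expansion.
\end{proof}

Theorems \ref{loc} and \ref{eff} prove Theorem \ref{A}(a). Proposition \ref{store} and Theorem \ref{eff} prove Theorem \ref{B}(a), and show that it holds in every regular model satisfying (III).

\begin{remark}
If $I_n$ is nonrandom, as in both examples, then (II), \eqref{info} and the martingale central limit theorem show that $I_n^{1/2}(\theta_n-\theta)$ is asymptotically standard normal.
\end{remark}

\section{Non-existence of Consistent Recursive Procedures}

In this section the observations are independent, and $f_n(X_n,\theta)=e^{\ell_n(\theta)}$ is the density of $X_n$ with respect to a reference law $Q$. In Example \ref{ex1}, $Q$ makes all the $X_{n,g}$ independent and symmetric. In Example \ref{ex2}, it makes $Y_n$ uniform and independent of $\omega_n$. The symbol $E$ denotes expectation under $Q$. The results also hold for randomized procedures, since an independent seed can be adjoined to each $X_n$.

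\subsection{Necessity of the divergence condition}

Consider Example \ref{ex1}. Here $1/B\le f_n\le B$ with $B=2^{5^d}$. Let $\cK$ denote the Kullback--Leibler divergence.

\begin{lemma}\label{hide}
Let $S$ be a function of $X_n$ with at most $2^m$ values, and let $Q^S$, $P_\theta^S$ be its laws. Then
$$\int_\Theta\cK(Q^S,P_\theta^S)\,d\theta\le5^dB^3m/\nu_n .$$
\end{lemma}

\begin{proof}
The density $f_n(X_n,\theta)$ depends only on $X^\theta=(X_{n,g}:|g-N_n\theta|_\infty<5/2)$. Let $\mathcal I(\theta)$ be the mutual information of $X^\theta$ and $S$ under $Q$. Put $R=E(f_n(X_n,\theta)\mid S)=dP_\theta^S/dQ^S$. Then $|R-1|$ is at most $B$ times the total variation distance between the conditional law of $X^\theta$ given $S$ and its unconditional law. By the inequality $x-1-\log x\le(x-1)^2/x$ and the Pinsker inequality,
$$\cK(Q^S,P_\theta^S)=E(R-1-\log R)\le BE(R-1)^2\le B^3\mathcal I(\theta).$$

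Let $\theta$ run over the points of $\Theta$ in a translate of the lattice $5N_n^{-1}\mathbb Z^d$. The vectors $X^\theta$ involve disjoint sets of coordinates, so they are independent under $Q$. Hence the sum of the $\mathcal I(\theta)$ is at most the entropy of $S$, which is at most $m$. Integrate over the translates in a fundamental cell, whose volume is $5^d/\nu_n$.
\end{proof}

\begin{theorem}\label{nec}
In Example \ref{ex1} consider a procedure with memory $(m_n)$, where $\sum m_n/\nu_n<\infty$. Then $Q\ll P_\theta$ on $\sigma(S_1,S_2,\dots)$ for almost every $\theta$, and the procedure is inconsistent at almost every $\theta$.
\end{theorem}

\begin{proof}
The sequence $(S_n)$ is a Markov chain under $Q$ and under $P_\theta$. Let $\cK(\theta)$ be the divergence of its law under $Q$ from its law under $P_\theta$. By the chain rule, $\cK(\theta)$ is the sum over $n$ of the divergences between the laws of $\Phi_n(s,X_n)$, averaged over $s$ with respect to the $Q$-law of $S_{n-1}$. This last law does not depend on $\theta$. So Lemma \ref{hide} gives
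$$\int_\Theta\cK(\theta)\,d\theta\le5^dB^3\sum_nm_n/\nu_n<\infty .$$
Thus $\cK(\theta)<\infty$ for almost every $\theta$, which implies the absolute continuity. If the procedure is consistent at such a $\theta$, then $\theta_n\to\theta$ in $Q$-probability as well. This can happen for at most one $\theta$.
\end{proof}

Theorem \ref{A} is now proved.

\subsection{Regression modulo one. Preliminaries}

From now on we consider Example \ref{ex2} and put $B=\max\varphi>1$. We no longer need $(N_n)$ to be moderate. For $g\in L^2(\Theta)$ with Fourier transform $\wh g$,
$$\int_\Theta(f_n(X_n,\theta)-1)g(\theta)\,d\theta=\sum_{j\ne0}\wh\varphi(j)e^{2\pi ijY_n}\wh g(j\omega_n).$$
Apply the Parseval identity in $Y_n$ and the Plancherel identity in $\omega_n$, and use $\sum_j|\wh\varphi(j)|^2\le B$. We obtain
\begin{equation}\label{corr}
E\Big(\int_\Theta(f_n(X_n,\theta)-1)g(\theta)\,d\theta\Big)^2\le\frac B{\nu_n}\int_\Theta g^2\,d\theta .
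\end{equation}

We start the procedure \eqref{rec} at a time $t$. Under $Q$ the state $S_t$ may have any law, and is independent of the later observations. Below, $Z_n(\theta)$ always denotes a nonnegative function of $S_n$ and $\theta$. Put
$$\cT_nZ_{n-1}(\theta)=E\big(Z_{n-1}(\theta)f_n(X_n,\theta)\mid S_n\big).$$
The operator $\cT_n$ is linear and positive, and it preserves the mass $E\int_\Theta Z\,d\theta$. It takes the likelihood of $S_{n-1}$ to the likelihood of $S_n$.

The next lemma shows that the likelihood of the state stays small once a small mass is removed. If the argument is run with a single truncation level, it covers only about $\sqrt{\nu_n}$ steps. We therefore use several levels, and apply the lower ones less often.

\begin{lemma}\label{trunc}
Let $1<q<\sigma$ and $\eta>0$. There is $\gamma_0>0$ with the following property for all large $t$. Suppose that $Z_t\le1$, and that for $t<n\le\lceil t^q\rceil$ we have $\nu_n\ge t^\sigma$ and $S_n$ takes at most $W=\exp(\gamma_0\log^2t)$ values. Then there are functions $Z_n$, $t<n\le\lceil t^q\rceil$, such that
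$$Z_n\le\min(\cT_nZ_{n-1},t^\eta),\qquad\sum_nE\int_\Theta(\cT_nZ_{n-1}-Z_n)\,d\theta\le t^{q-\sigma+6\eta}.$$
\end{lemma}

\begin{proof}
Put
$$w=\lceil t^\eta\rceil,\quad J=\lceil q/\eta\rceil,\quad R=t^{\eta/J},\quad k=\Big\lfloor\frac{\eta\log t}{\log2B}\Big\rfloor,\quad\rho=Bt^{-\sigma}.$$
For the times under consideration $1\le n-t\le w^J$. Let $j(n)$ be the largest $j\le J-1$ such that $w^j$ divides $n-t$. Define the levels $\beta_n=R^{J-j(n)}$, $\beta_t=1$, and put
$$\wt Z_n=\cT_nZ_{n-1},\qquad Z_n=\min(\wt Z_n,\beta_n).$$
Then $Z_n\le R^J=t^\eta$ and $\wt Z_n\le BR^J$.

Fix a nonrandom set $A\subset\Theta$ of measure $|A|>0$. Let $y_n$ and $\wt y_n$ be the averages of $Z_n$ and $\wt Z_n$ over $A$. Then
$$\wt y_n=E(y_{n-1}+\xi_n\mid S_n),\qquad\xi_n=\frac1{|A|}\int_AZ_{n-1}(f_n-1)\,d\theta .$$
We have $E(\xi_n\mid S_{n-1})=0$ and $0\le y_{n-1}+\xi_n\le By_{n-1}$. By \eqref{corr}, $E(\xi_n^2\mid S_{n-1})\le\rho R^Jy_{n-1}/|A|$. Put $\delta=kB^k\rho R^J/|A|$ and let $\|\cdot\|_k$ be the norm of $L^k(Q)$. By the Jensen inequality, Taylor's formula and the H\"older inequality,
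\begin{align*}
E\wt y_n^{\,k}&\le Ey_{n-1}^k+\binom k2E\big[(By_{n-1})^{k-2}\xi_n^2\big]\\
&\le Ey_{n-1}^k+k\delta Ey_{n-1}^{k-1}\le(\|y_{n-1}\|_k+\delta)^k .
\end{align*}
Thus
\begin{equation}\label{mom}
\|y_n\|_k\le\|\wt y_n\|_k\le\|y_{n-1}\|_k+\delta .
\end{equation}

Now fix $n$ and write $j=j(n)$. Let $n'\in[t,n)$ be the last time at which $w^{j+1}$ divides $n'-t$. Then $n-n'\le w^{j+1}$ and $\beta_{n'}\le\beta_n/R$; when $j=J-1$ we have $n'=t$. Suppose that
$$|A|\ge\alpha_n:=kB^k\rho R^Jw^{j+1}.$$
Iterating \eqref{mom} from $n'$ to $n$ gives $\|\wt y_n\|_k\le\beta_n/R+1\le2\beta_n/R$.

For each value $s$ of $S_n$ let $A_s$ be the set of those $\theta$ for which $\wt Z_n(\theta)>\beta_n$ when $S_n=s$. If $|A_s|\ge\alpha_n$, take $A=A_s$. Then $\wt y_n>\beta_n$ on $\{S_n=s\}$, so the Markov inequality gives $Q(S_n=s)\le(2/R)^k$. There are at most $W$ states. Hence
$$E\int_\Theta(\wt Z_n-Z_n)\,d\theta\le BR^JE|A_{S_n}|\le BR^J\big(\alpha_n+W(2/R)^k\big).$$

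At most $w^{J-j}$ times have $j(n)=j$. So the total mass removed is at most
$$JkB^{k+1}\rho R^{2J}w^{J+1}+BR^Jw^JW(2/R)^k .$$
Since $kB^k\le t^\eta$ and $w^{J+1}\le Ct^{q+2\eta}$, the first term is at most $Ct^{q-\sigma+5\eta}$. Take $\gamma_0=\eta^2/(3J\log2B)$. Then $(2/R)^k\le W^{-2}$ for large $t$, and the second term decreases faster than any power of $t$.
\end{proof}

\begin{proposition}\label{flat}
Let $1<q<\sigma$, $t_0=2$ and $t_{i+1}=\lceil t_i^q\rceil$. Suppose that $\nu_n\ge t_i^\sigma$ for $t_i<n\le t_{i+1}$ and all large $i$. There is $\gamma>0$ such that the following holds for every procedure with memory at most $\gamma\log^2n$ for large $n$.

Let $t=t_i$ be large, $Z_t\le1$, and $Z_n^*=\cT_n\cdots\cT_{t+1}Z_t$. Then for every $n>t$ and every Borel set $A\subset\Theta$,
$$E\Big|\int_AZ_n^*\,d\theta-E\Big(\int_AZ_t\,d\theta\,\Big|\,S_n\Big)\Big|\le t^{-(\sigma-q)/3}.$$
\end{proposition}

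\begin{proof}
Take a small $\eta$, depending only on $q$ and $\sigma$, and put $\gamma=\gamma_0/(q+1)^2$. Apply Lemma \ref{trunc} successively on the intervals $(t_l,t_{l+1}]$, $l\ge i$, each time dividing the initial function by its upper bound and multiplying back. We obtain functions $Z_n\le Z_n^*$ which on the $l$th interval are bounded by
$$(t_i\cdots t_l)^\eta\le M_l:=t_l^{\eta q/(q-1)}.$$
The total mass removed is at most $\Delta=\sum_{l\ge i}M_lt_l^{q-\sigma+6\eta}$. In particular, $E\int_\Theta(Z_n^*-Z_n)\,d\theta\le\Delta$.

Put $\mu_n=\int_AZ_n\,d\theta$ and $\xi_n=\int_AZ_{n-1}(f_n-1)\,d\theta$. Then
$$\mu_n=E(\mu_{n-1}+\xi_n\mid S_n)-\delta_n,$$
where $\delta_n\ge0$ is a function of $S_n$ and $\sum E\delta_n\le\Delta$. If an integrable $\xi$ depends only on the history up to time $n-1$, then $E(\xi\mid S_{n-1},X_n)=E(\xi\mid S_{n-1})$, and therefore $E(E(\xi\mid S_{n-1})\mid S_n)=E(\xi\mid S_n)$. By induction,
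$$\mu_n=E\Big(\mu_t+\sum_{k=t+1}^n\xi_k-\sum_{k=t+1}^n\delta_k\,\Big|\,S_n\Big).$$
The $\xi_k$ are martingale differences under $Q$. By \eqref{corr}, $E\xi_k^2\le BM_l^2t_l^{-\sigma}$ on the $l$th interval. So the expression to be estimated is at most
$$2\Delta+\Big(B\sum_{l\ge i}M_l^2t_l^{q-\sigma}\Big)^{1/2}.$$
For small $\eta$ and large $t$ this is less than $t^{-(\sigma-q)/3}$.
\end{proof}

We use the proposition in the following form. Cut $\Theta$ into $k$ slabs of volume $1/k$, and write $u\sim v$ if $u$ and $v$ lie in the same slab. Let $P'_\theta$ be a law under which $S_t$ has density $Z_t(\theta)\le M$ with respect to its $Q$-law, while the later observations are independent of $S_t$ and follow $P_\theta$. Apply Proposition \ref{flat} to $Z_t/M$ and to each slab $A$. For all $n>t$ we get
\begin{equation}\label{slab}
\begin{aligned}
\int_\Theta P'_\theta(\theta_n\sim\theta)\,d\theta&=\sum_AE\Big[\mathbf 1_{\{\theta_n\in A\}}\int_AZ_n^*\,d\theta\Big]\\
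&\le M\big(k^{-1}+kt^{-(\sigma-q)/3}\big).
\end{aligned}
\end{equation}

\subsection{Regression modulo one. Main results}

\begin{proof}[Proof of Theorem \ref{B}(b)]
Choose $q\in(1,\sigma)$ and take $\gamma$ from Proposition \ref{flat}. Let $\Theta_0$ be the Borel set of points at which the procedure is consistent. For large $t=t_i$ let $P'_\theta$ be the law under which the first $t$ observations follow $Q$ and the others follow $P_\theta$. Then \eqref{slab} holds with $Z_t=1$ and $M=1$.

Since $\varphi>0$, we have $P'_\theta\ll P_\theta$. Hence $P'_\theta(\theta_n\sim\theta)\to1$ for every $\theta\in\Theta_0$ which is not on the boundary of a slab. By the Fatou lemma,
$$|\Theta_0|\le k^{-1}+kt^{-(\sigma-q)/3}.$$
Let $t\to\infty$ and then $k\to\infty$.
\end{proof}

\begin{corollary}
In Example \ref{ex2} let $d=1$ and $N_n=n^{(a-1)/2}$, so that $I_n\asymp n^a$. The least order of memory of a procedure equivalent to the MLE is $\log n$ for $1\le a\le3$, and $\log^2n$ for $a>3$.
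\end{corollary}

\begin{proof}
In view of Theorems \ref{A} and \ref{B}, we need only show that order $\log n$ is necessary. By \eqref{equiv}, $\int_\Theta P_\theta(|\theta_n-\theta|\le n^{-1/3})\,d\theta\to1$. Hence $\theta_n$ takes at least $n^{1/3}/3$ values for large $n$.
\end{proof}

Theorem \ref{B}(b) does not exclude convergence with positive probability. If the resolution grows by jumps, this too can be impossible.

\begin{theorem}
In Example \ref{ex2} let $d=1$, $t_i=2^{10^i}$, $N_1=N_2=1$, and $N_n=t_i^{70}$ for $t_i<n\le t_{i+1}$. Then the MLE is strongly consistent at every $\theta$. There is $\gamma>0$ such that every procedure with memory at most $\gamma\log^2n$ for large $n$ satisfies
$$P_\theta(\theta_n\to\theta)=0\quad\text{for almost every }\theta .$$
\end{theorem}

\begin{proof}
Conditions (I) and (II) hold, and the proof of \eqref{w1} used only the polynomial growth of $N_n$. Since $N_n\ge1$, \eqref{w1} gives $\wh\theta_n\to\theta$ a.s.

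Proposition \ref{flat} applies with $q=10$ and $\sigma=70$. Let $t=t_i$ be large, so that $N_t=t^7$. The log-likelihood of the first $t$ observations is Lipschitz in $\theta$ with constant $Ct^8$. So for the uniform prior the posterior density given $\cF_t$ is at most $M=C't^8$, and the same is true of the posterior density given $S_t$.

As the $Q$-law of $S_t$ take its law under $\int P_\theta\,d\theta$, and take $P'_\theta=P_\theta$. Then $Z_t$ is the posterior density given $S_t$. The Fatou lemma and \eqref{slab} with $k=t^{10}$ give
$$\int_\Theta P_\theta(\theta_n\to\theta)\,d\theta\le C't^8\big(t^{-10}+t^{10}t^{-20}\big).$$
Let $t\to\infty$.
\end{proof}

\end{document}
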